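# Inexact Iterations Under Metric Regularity: Sharp Conditions for Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inexact two-point iterations for a generalized equation whose mapping is metrically regular and has locally closed graph. Dontchev and Veliov obtained a linearly convergent sequence when the sum of two constants, bounding the slope and the size of the approximation error, is less than the reciprocal of the regularity modulus. We replace the sum by the maximum, with the size measured on spheres around the solution. The resulting hypotheses are strictly weaker, and the bound on each constant is sharp. This holds when Lipschitz functions between the two spaces extend with the same constant, as they do when both are Hilbert spaces or the range is $L^\infty$. For arbitrary Banach spaces we find the exact worst-case convergence ratio under an affine bound on the error. The proofs rest on new estimates of Lyusternik–Graves type, which we also apply to a short-step rule and to Broyden's method.

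**Key Words.** Metric regularity, generalized equation, inexact iteration, Lyusternik–Graves theorem, Lipschitz extension, Broyden's method.

**AMS Subject Classification.** 49J53, 47J07, 47J25, 65J15, 90C31.

## 1 Introduction

Let $T$ be a linear operator between Banach spaces with $\|T^{-1}\|\le\kappa$, and let $g$ have Lipschitz constant $\mu<1/\kappa$. The solution of $Tx=g(x)$ satisfies the a priori estimate $\|x\|\le\kappa\|g(0)\|/(1-\kappa\mu)$. It also satisfies the stronger a posteriori estimate $\|x\|\le\kappa\|g(x)\|$, in which $\mu$ does not appear. The Lyusternik–Graves theorem extends the first estimate to metrically regular mappings. The second appears to depend on the injectivity of $T$. We show that, in a large class of spaces, it extends as well, for a suitably chosen solution.

In what follows $X$ and $Y$ are real Banach spaces, $\mathbb B_a(x)$ is the closed ball with center $x$ and radius $a$, and $\mathbb B_a=\mathbb B_a(0)$. We write $d(x,C)$ for the distance from $x$ to $C$. A function is $\mu$-Lipschitz if it is Lipschitz continuous with constant $\mu$.

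**Definition 1.** A mapping $G:X\rightrightarrows Y$ with $0\in G(\bar x)$ is *metrically regular* at $\bar x$ for $0$ if, for some $\kappa\ge0$,
$$d(x,G^{-1}(y))\le\kappa\,d(y,G(x))\quad\text{for all }(x,y)\text{ near }(\bar x,0).$$
The infimum of such $\kappa$ is denoted by $\operatorname{reg}(G;\bar x|0)$. The regularity is *strong* if, in addition, $G^{-1}$ has a single-valued graphical localization at $0$ for $\bar x$.

In the strong case the localization is $\kappa$-Lipschitz near $0$ for every $\kappa>\operatorname{reg}(G;\bar x|0)$; see [11].

For $f:X\to Y$ and $F:X\rightrightarrows Y$ we consider the generalized equation
$$f(x)+F(x)\ni0\tag{1}$$
under the following standing assumption.

**(A)** The mapping $G=f+F$ is metrically regular at $\bar x$ for $0$, with $\bar\kappa=\operatorname{reg}(G;\bar x|0)$, and its graph is locally closed at $(\bar x,0)$.

Dontchev and Veliov [13] studied the iteration
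$$r_k(x_k)+A_k(x_{k+1},x_k)+F(x_{k+1})\ni0,\qquad k=0,1,\dots,\tag{2}$$
which includes inexact Newton and proximal point methods. In terms of the *defect*
$$g_k(x,v)=f(x)-A_k(x,v)-r_k(v),$$
it reads $g_k(x_{k+1},x_k)\in G(x_{k+1})$. Their main result is the following; the closedness in (A) enters its proof through [13, Theorem 2].

**Theorem 1** ([13, Theorem 5]). *Assume (A), let $\varepsilon,\mu\ge0$ satisfy $(\varepsilon+\mu)\bar\kappa<1$, and let $V$ be a neighborhood of $\bar x$. There is a neighborhood $O$ of $\bar x$ such that, if for all $k$*
$$\|g_k(x,v)-g_k(x',v)\|\le\mu\|x-x'\|\quad\text{for }x,x',v\in V,\tag{3}$$
$$\|g_k(\bar x,v)\|\le\varepsilon\|v-\bar x\|\quad\text{for }v\in V,\tag{4}$$
*then from every $x_0\in O$ there starts a sequence satisfying (2) and converging linearly to $\bar x$. Under strong metric regularity, (2) generates a unique sequence in $O$.*

Later work admits set-valued residuals [12], set-valued approximations [1] and generalized derivatives of nonsmooth functions [9]. As in Theorem 1, each step is controlled by an a priori estimate containing a factor of the form $1/(1-\kappa\mu)$. The same factor occurs in the coincidence theorems of [5, 6, 10]. Because of it, the slope of the defect uses up part of the tolerance for its size. A posteriori estimates are automatic under strong metric subregularity [8], but that property forces $\bar x$ to be an isolated solution and does not ensure that a step exists. We treat single-valued defects and assume no isolatedness.

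**Definition 2.** The pair $(X,Y)$ has the *extension property* if every $\lambda$-Lipschitz function from a subset of $X$ into $Y$ has a $\lambda$-Lipschitz extension to $X$.

By Kirszbraun's theorem, every pair of Hilbert spaces has this property. It also holds for arbitrary $X$ when $Y$ is $\mathbb R^m$ or $L^\infty([0,1];\mathbb R^m)$, with the maximum norm on $\mathbb R^m$; see [7, Chapter 1]. The latter is the range space of the optimal control problem in [13].

Section 2 contains two estimates of Lyusternik–Graves type, one for pairs with the extension property and one for arbitrary pairs. To our knowledge both are new.

The main results are in Section 3. Under the extension property, Theorem 4 gives the conclusion of Theorem 1 when
$$\max\{\eta,\mu\}\,\bar\kappa<1$$
and (4) is replaced by
$$\|g_k(x,v)\|\le\eta\|v-\bar x\|\quad\text{for }x,v\in V\text{ with }\|x-\bar x\|=\|v-\bar x\|.\tag{5}$$
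Conditions (3) and (4) imply (5) with $\eta=\varepsilon+\mu$, but $\eta$ can be much smaller than this sum. Theorem 5 extends Theorem 1 in arbitrary Banach spaces. Both theorems also bound the error of each iterate by the defect incurred at that iterate.

Section 4 proves that the conditions are sharp and that the extension property cannot be omitted from Theorem 4. Section 5 gives two applications and some open questions.

## 2 Theorems of Lyusternik–Graves type with a posteriori estimates

Assume (A). In this section we fix $\kappa>\bar\kappa$, a number $\mu>0$ with $\kappa\mu<1$, and a neighborhood $V$ of $\bar x$. We call a triple $(\tilde x,\tilde y,g)$ *$\delta$-admissible* if $g:V\to Y$ is $\mu$-Lipschitz, $\tilde x\in V$, $\tilde y\in G(\tilde x)$, and
$$\|\tilde x-\bar x\|\le\delta,\qquad\|\tilde y\|\le\delta,\qquad\|g(\tilde x)-\tilde y\|\le\delta .$$

**Theorem 2.** *Let $(X,Y)$ have the extension property. There is $\delta>0$ such that for every $\delta$-admissible triple there exists $x\in V$ with*
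$$g(x)\in G(x)\quad\text{and}\quad\|x-\tilde x\|\le\kappa\|g(x)-\tilde y\|.\tag{6}$$

Since $\|g(x)-\tilde y\|\le\|g(\tilde x)-\tilde y\|+\mu\|x-\tilde x\|$, estimate (6) implies the classical one,
$$\|x-\tilde x\|\le\frac{\kappa}{1-\kappa\mu}\|g(\tilde x)-\tilde y\|.\tag{7}$$
If $\|g-\tilde y\|\le c$ on $V$, then (6) gives the bound $\kappa c$, however close $\kappa\mu$ is to $1$.

For arbitrary spaces put
$$\Lambda=\frac1\mu\ln\frac1{1-\kappa\mu},\qquad \Gamma(\nu)=\int_0^\Lambda e^{\nu t}\,dt\quad(0\le\nu\le\mu).\tag{8}$$
Thus $\Gamma(\nu)=[(1-\kappa\mu)^{-\nu/\mu}-1]/\nu$ for $\nu>0$. The function $\Gamma$ increases strictly from $\Gamma(0)=\Lambda>\kappa$ to $\Gamma(\mu)=\kappa/(1-\kappa\mu)$.

**Theorem 3.** *Let $X$ and $Y$ be arbitrary Banach spaces. There is $\delta>0$ such that for every $\delta$-admissible triple there exists $x\in V$ with $g(x)\in G(x)$ and the following properties:*

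(a) $\|x-\tilde x\|\le\dfrac{\kappa}{1-\kappa\mu}\|g(x)-\tilde y\|$;

(b) *$\|x-\tilde x\|\le\Gamma(\nu)\,c$ whenever $c\ge0$ and $\nu\in[0,\mu]$ satisfy $\|g(u)-\tilde y\|\le c+\nu\|u-\tilde x\|$ for all $u\in V$.*

Estimate (7) is the case $\nu=\mu$ of (b). It yields a bound like (a) only when $\kappa\mu<1/2$, and then with the constant $\kappa/(1-2\kappa\mu)$.

Both proofs use continuation, which for set-valued contractions goes back to Frigon and Granas [15]. Their boundary condition concerns all values of the contraction, and is unavailable here because $G^{-1}(y)$ may be large. In Theorem 2 we instead construct a homotopy that is stationary on the set where the estimate is in danger of failing. The homotopy in Theorem 3 is an analogue of the radial strategy in the lion and man game, where logarithmic capture times are known; see [2].

We begin with a common normalization. Choose $\kappa_0\in(\bar\kappa,\kappa)$. By (A) there are $a,b>0$ such that $\mathbb B_{2a}(\bar x)\subset V$, $a\le\kappa_0b/2$, and the set $\operatorname{gph}G\cap(\mathbb B_{2a}(\bar x)\times\mathbb B_{2b})$ is closed and has the following property: for every $(u,w)$ in it and every $w'\in\mathbb B_{2b}$,
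$$\text{there is }u'\in G^{-1}(w')\text{ with }\|u'-u\|\le\kappa_0\|w'-w\|.\tag{9}$$
Take $\delta=\min\{a,(1-\kappa\mu)a/\kappa\}$, so that $\delta\le b/2$.

Given a $\delta$-admissible triple, replace $G$ by $G(\tilde x+\cdot)-\tilde y$ and $g$ by $g(\tilde x+\cdot)-\tilde y$. Then $(\tilde x,\tilde y)=(0,0)$, the set $\operatorname{gph}G\cap(\mathbb B_a\times\mathbb B_b)$ is closed, and (9) holds for $(u,w)$ in this set and $w'\in\mathbb B_b$. The function $g$ is $\mu$-Lipschitz on $\mathbb B_a$, and $\sigma=\|g(0)\|$ satisfies
$$\frac{\kappa\sigma}{1-\kappa\mu}\le a,\qquad \sigma+\frac a{\kappa_0}\le b.\tag{10}$$

We need the standard Lyusternik–Graves step in the following form.

**Lemma 1.** *Let $\varphi:\mathbb B_a\to\mathbb B_b$ be $\lambda$-Lipschitz with $\kappa_0\lambda<1$, and let $w\in G(u)\cap\mathbb B_b$ with $u\in\mathbb B_a$. Put $\ell=\kappa_0\|\varphi(u)-w\|/(1-\kappa_0\lambda)$. If $\|u\|+\ell\le a$, there is $x\in\mathbb B_\ell(u)$ with $\varphi(x)\in G(x)$.*

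**Proof.** Start from $(u_0,w_0)=(u,w)$, set $w_{j+1}=\varphi(u_j)$, and choose $u_{j+1}\in G^{-1}(w_{j+1})$ by (9). Inductively,
$$\|u_{j+1}-u_j\|\le(\kappa_0\lambda)^j\kappa_0\|\varphi(u)-w\|.$$
Hence the sequence stays in $\mathbb B_\ell(u)\subset\mathbb B_a$ and converges. By closedness its limit is the required point. □

**Proof of Theorem 2.** If $g(0)=0$, take $x=0$. Otherwise choose $\lambda$ with $1/\kappa<\lambda<1/\kappa_0$, so that $\mu<\lambda$, and put
$$W=\{u\in\mathbb B_a:\ \|g(u)\|\le\lambda\|u\|\}.$$
Then $0\notin W$. The function equal to $g$ on $W$ and to $0$ at the origin is $\lambda$-Lipschitz on $W\cup\{0\}$. Let $h:X\to Y$ be a $\lambda$-Lipschitz extension of it, and define
$$\varphi_s=(1-s)h+sg\quad\text{on }\mathbb B_a,\qquad s\in[0,1].$$
Each $\varphi_s$ is $\lambda$-Lipschitz and coincides with $g$ on $W$. It maps $\mathbb B_a$ into $\mathbb B_b$, since $\|\varphi_s(u)\|\le\sigma+\lambda a\le b$ by (10).

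Since $1/\lambda<\kappa$, we can take an integer $N$ so large that $\tau=2\kappa_0/[N(1-\kappa_0\lambda)]$ satisfies
$$1/\lambda+\tau\le\kappa(1-\mu\tau).\tag{11}$$
Starting from $u_0=0$, we construct points $u_i\in\mathbb B_a$ with
$$\varphi_{i/N}(u_i)\in G(u_i),\qquad\|u_i\|\le\kappa\|g(u_i)\|,\tag{12}$$
and stop as soon as $u_i\in W$ or $i=N$.

Suppose that (12) holds, $i<N$ and $u_i\notin W$. Write $\gamma=\|g(u_i)\|$. Then $\|h(u_i)\|\le\lambda\|u_i\|<\gamma$, and hence
$$\|\varphi_{(i+1)/N}(u_i)-\varphi_{i/N}(u_i)\|\le2\gamma/N.$$
Also $\gamma\le\sigma+\kappa\mu\gamma$ by (12). Using (11) and (10), we obtain
$$\|u_i\|+\tau\gamma\le(1/\lambda+\tau)\gamma\le\kappa\gamma\le\frac{\kappa\sigma}{1-\kappa\mu}\le a.$$
Lemma 1 therefore gives $u_{i+1}\in\mathbb B_a$ with $\varphi_{(i+1)/N}(u_{i+1})\in G(u_{i+1})$ and $\|u_{i+1}-u_i\|\le\tau\gamma$. By (11),
$$\|u_{i+1}\|\le(1/\lambda+\tau)\gamma\le\kappa(1-\mu\tau)\gamma\le\kappa\|g(u_{i+1})\|.$$
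This is (12) for $i+1$.

At the final index, either $u_i\in W$ or $i=N$. In both cases $\varphi_{i/N}(u_i)=g(u_i)$, so $x=u_i$ satisfies (6). □

**Proof of Theorem 3.** Put $\theta=\kappa_0\mu$. For an integer $N$ let
$$s_i=\frac iN,\qquad\tau_i=\frac{\kappa_0}{N(1-\theta s_{i+1})},\qquad T_i=\sum_{j<i}\tau_j .$$
As $N\to\infty$,
$$T_N\to\int_0^1\frac{\kappa_0\,ds}{1-\theta s}<\int_0^1\frac{\kappa\,ds}{1-\kappa\mu s}=\Lambda .$$
Fix $N$ with $T_N\le\Lambda$ and $\theta s_{N+1}\le\kappa\mu$. We construct $u_0=0,u_1,\dots,u_N\in\mathbb B_a$ with
$$s_ig(u_i)\in G(u_i),\qquad\|u_{i+1}-u_i\|\le\tau_i\|g(u_i)\|.\tag{13}$$
We show at the same time that, for every pair $(c,\nu)$ as in (b),
$$\|u_i\|\le c\int_0^{T_i}e^{\nu t}dt.\tag{14}$$

If (14) holds for some $i<N$, then $\|g(u_i)\|\le ce^{\nu T_i}$, and so
$$\|u_i\|+\tau_i\|g(u_i)\|\le c\int_0^{T_{i+1}}e^{\nu t}dt.$$
For the pair $(c,\nu)=(\sigma,\mu)$ the right side is at most $\sigma\Gamma(\mu)\le a$. By (10), $g$ maps $\mathbb B_a$ into $\mathbb B_b$. We can thus apply Lemma 1 with $\varphi=s_{i+1}g$, $\lambda=s_{i+1}\mu$ and $w=s_ig(u_i)$. It gives $u_{i+1}$ satisfying (13), and (14) follows for $i+1$. Consequently $x=u_N$ satisfies $g(x)\in G(x)$ and (b).

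For (a) we prove by induction that
$$\|u_i\|\le\frac{\kappa_0s_i}{1-\theta s_{i+1}}\|g(u_i)\|.\tag{15}$$
This is clear for $i=0$. If it holds for some $i<N$, then (13) gives
$$\|u_{i+1}\|\le\frac{\kappa_0s_{i+1}}{1-\theta s_{i+1}}\|g(u_i)\|$$
and
$$\|g(u_{i+1})\|\ge(1-\mu\tau_i)\|g(u_i)\|=\frac{1-\theta s_{i+2}}{1-\theta s_{i+1}}\|g(u_i)\|.$$
Together these yield (15) for $i+1$. The case $i=N$ implies (a). □

## 3 Convergence of the inexact iteration

We now return to (2) and state the main result.

**Theorem 4.** *Assume (A) and let $(X,Y)$ have the extension property. Let $\mu>0$ and $\eta\ge0$ satisfy*
$$\max\{\eta,\mu\}\,\bar\kappa<1.\tag{16}$$
*Fix $\kappa>\bar\kappa$ with $\kappa\max\{\eta,\mu\}<1$, and a neighborhood $V$ of $\bar x$. Then there is a neighborhood $O$ of $\bar x$ with the following property. For any $r_k$, $A_k$ satisfying (3) and (5) for all $k$, and any $x_0\in O$, the iteration (2) generates a sequence in $O$ such that, for all $k$:*

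(i) $\|x_{k+1}-\bar x\|\le\kappa\|g_k(x_{k+1},x_k)\|$;

(ii) *$\|x_{k+1}-\bar x\|\le\rho\|x_k-\bar x\|$, where $\rho=\kappa(\eta+\mu)/(1+\kappa\mu)<1$;*

(iii) *$\|x_{k+1}-\bar x\|\le\alpha$ for every $\alpha\in[0,\|x_k-\bar x\|]$ such that*
$$\kappa\|g_k(x,x_k)\|\le\alpha\quad\text{whenever }\|x-\bar x\|=\alpha.\tag{17}$$

*If $G$ is strongly metrically regular at $\bar x$ for $0$, this is the only sequence in $O$ generated by (2) from $x_0$.*

**Proof.** Take $\delta$ from Theorem 2 and let $O=\mathbb B_{\delta'}(\bar x)\subset V$, where $(\eta+\mu)\delta'\le\delta$. Suppose that $x_k\in O$. Write $t=\|x_k-\bar x\|$ and $g=g_k(\cdot,x_k)$. By (3) and (5),
$$\|g(\bar x)\|\le\|g(x_k)\|+\mu t\le(\eta+\mu)t\le\delta.$$
The triple $(\bar x,0,g)$ is therefore $\delta$-admissible, and Theorem 2 gives $x_{k+1}\in V$ satisfying (2) and (i).

Let $\alpha$ be as in (iii), and suppose that $t'=\|x_{k+1}-\bar x\|>\alpha$. The segment from $\bar x$ to $x_{k+1}$ contains a point $x$ with $\|x-\bar x\|=\alpha$ and $\|x-x_{k+1}\|=t'-\alpha$. Then (i), (3) and (17) give
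$$t'\le\kappa\|g(x)\|+\kappa\mu(t'-\alpha)\le\alpha+\kappa\mu(t'-\alpha)<t',$$
a contradiction. This proves (iii).

A point $x$ with $\|x-\bar x\|=\rho t$ lies within $(1-\rho)t$ of the sphere of radius $t$ around $\bar x$. By (3) and (5),
$$\kappa\|g(x)\|\le\kappa\eta t+\kappa\mu(1-\rho)t=\rho t.$$
Thus (17) holds with $\alpha=\rho t$, which proves (ii). In particular $x_{k+1}\in O$, and the construction continues.

In the strongly regular case, note that $\|g_k(x,v)\|\le(\eta+2\mu)\delta'$ for $x,v\in O$. If $\delta'$ is small, any two solutions $x,x'\in O$ of the same step are the values at $g(x)$ and $g(x')$ of a $\kappa$-Lipschitz localization of $G^{-1}$. Hence $\|x-x'\|\le\kappa\mu\|x-x'\|$, and $x=x'$. □

Under the hypotheses of Theorem 1 we may take $\eta=\varepsilon+\mu$. Then (iii) recovers the classical ratio $\kappa\varepsilon/(1-\kappa\mu)$, and (i) is an additional conclusion.

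To see that the new hypotheses are strictly weaker, take $\varepsilon,\mu>0$ and a unit vector $y_0\in Y$, and let
$$g_k(x,v)=\varepsilon\|v-\bar x\|\cos\Big(\frac{\mu\|x-\bar x\|}{\varepsilon\|v-\bar x\|}\Big)y_0,\qquad g_k(x,\bar x)=0.$$
On every neighborhood of $\bar x$, the best constants in (3) and (4) are $\mu$ and $\varepsilon$, while (5) holds with $\eta=\varepsilon$. Theorem 1 requires $(\varepsilon+\mu)\bar\kappa<1$, whereas Theorem 4 requires only $\max\{\varepsilon,\mu\}\bar\kappa<1$.

The next theorem holds in all Banach spaces and also allows absolute errors, as in [13, Theorem 6].

**Theorem 5.** *Assume (A). Let $\kappa>\bar\kappa$, $0<\mu<1/\kappa$, $0\le\nu\le\mu$ and $\varepsilon\ge0$. Put $C=\Gamma(\nu)$, with $\Gamma$ as in (8); if $(X,Y)$ has the extension property, one may instead put $C=\kappa/(1-\kappa\nu)$. Suppose that $C\varepsilon<1$, and let $V$ be a neighborhood of $\bar x$.*

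*Then there are a neighborhood $O$ of $\bar x$ and $\bar\omega>0$ with the following property. If, for all $k$, the defects satisfy (3) and*
$$\|g_k(x,v)\|\le\nu\|x-\bar x\|+\varepsilon\|v-\bar x\|+\omega_k\quad\text{for }x,v\in V,\tag{18}$$
*where $0\le\omega_k\le\bar\omega$, then from every $x_0\in O$ the iteration (2) generates a sequence in $O$ such that*
$$\|x_{k+1}-\bar x\|\le C\big(\varepsilon\|x_k-\bar x\|+\omega_k\big),\qquad \|x_{k+1}-\bar x\|\le\frac{\kappa}{1-\kappa\mu}\|g_k(x_{k+1},x_k)\|.$$
*Under strong metric regularity, (2) generates no other sequence in $O$ from $x_0$.*

**Proof.** Take $\delta$ from Section 2. Choose $O=\mathbb B_{\delta'}(\bar x)\subset V$ and $\bar\omega>0$ so that
$$\varepsilon\delta'+\bar\omega\le\delta,\qquad C\bar\omega\le(1-C\varepsilon)\delta'.$$
If $x_k\in O$, the triple $(\bar x,0,g_k(\cdot,x_k))$ is $\delta$-admissible. Theorem 3, with $c=\varepsilon\|x_k-\bar x\|+\omega_k$, gives an iterate satisfying both estimates for $C=\Gamma(\nu)$. Under the extension property, Theorem 2 gives an iterate with
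$$\|x_{k+1}-\bar x\|\le\kappa\|g_k(x_{k+1},x_k)\|\le\kappa\nu\|x_{k+1}-\bar x\|+\kappa c,$$
and the estimates follow for $C=\kappa/(1-\kappa\nu)$. In either case $x_{k+1}\in O$. Uniqueness is proved as in Theorem 4, after decreasing $\delta'$ and $\bar\omega$ if necessary. □

Conditions (3) and (4) imply (18) with $\nu=\mu$ and $\omega_k=0$, and then $C\varepsilon<1$ means $\kappa(\varepsilon+\mu)<1$. Thus Theorem 5 contains Theorem 1. When $\nu=\mu$ the threshold cannot be improved, as the scalar example $G(x)=x$, $g_k(x,v)=\mu x+\varepsilon v$ shows. In that case the gain is the a posteriori estimate. For every $\nu<\mu$ the threshold is strictly better. For instance, with $\kappa=1$, $\mu=0.99$ and $\nu=0$:

| Result | Admissible $\varepsilon$ |
|---|---|
| Theorem 1 | $\varepsilon<0.01$ |
| Theorem 5, arbitrary Banach spaces | $\varepsilon<0.99/\ln100\approx0.215$ |
| Theorem 5, extension property | $\varepsilon<1$ |

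## 4 Sharpness of the conditions

Any pair $G,g$ arises from (1) and (2) by taking $f=0$, $F=G$, $r_k=0$ and $A_k=-g$. We therefore give the examples in terms of $G$ and $g$.

The bound on $\eta$ in (16) is sharp: for $G(x)=x$ and $g(x,v)=v$ we have $\eta=\bar\kappa=1$, and the iterates are constant. More is true. For each individual defect, (17) is necessary if a step is to be guaranteed on the basis of $\kappa$ alone.

**Proposition 1.** *Let $g:V\to Y$ be $\mu$-Lipschitz, let $\kappa\mu<1$, and let $\mathbb B_\alpha(\bar x)\subset\operatorname{int}V$ with $\alpha>0$. Suppose that $\kappa\|g(x)\|>\alpha$ for some $x$ with $\|x-\bar x\|=\alpha$. Then there is a strongly metrically regular $G$ satisfying (A), with $\bar\kappa<\kappa$, for which $g(x)\in G(x)$ has no solution in $\mathbb B_\alpha(\bar x)$.*

**Proof.** By continuity there is $x^*\in V$ with $\alpha<\|x^*-\bar x\|<\kappa\|g(x^*)\|$. The Hahn–Banach theorem gives a rank-one operator $L:Y\to X$ with $Lg(x^*)=x^*-\bar x$ and $\|L\|<\kappa$. Define $G$ by $G^{-1}(y)=\bar x+Ly$. The solutions in $V$ are the fixed points of the contraction $x\mapsto\bar x+Lg(x)$, so $x^*$ is the only one. □

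The bound on $\mu$ is also sharp, even in Euclidean spaces and for defects of negligible size.

**Proposition 2.** *There are $G:\mathbb R\rightrightarrows\mathbb R^2$, satisfying (A) with $\bar x=0$ and $\bar\kappa\le1$, and a function $g(x,v)$ that is $1$-Lipschitz in $x$ with $\|g(x,v)\|\le v^2$, such that $g(x,v)\in G(x)$ has no solution for any $v\ne0$.*

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$. For $j\ge1$ let $a_j=4^{-j}$ and $\delta_j=1/(j+1)$. The annuli
$$\Omega_j=\{y:\ \big||y|-a_j\big|<\delta_ja_j\}$$
have disjoint closures. For $y\in\overline{\Omega}_j$ put
$$w(y)=\delta_j\big(\delta_ja_j-\big||y|-a_j\big|\big),\qquad S(y)=\{x\in\mathbb R:\ d(x,a_j\operatorname{Arg}y)\ge w(y)\},$$
where $\operatorname{Arg}y$ is the set of all arguments of $y$. For all other $y$ put $S(y)=\mathbb R$. The complement of the graph of $S$ is open. Let $G=S^{-1}$.

For $y\in\overline\Omega_j$, the set $S(y)$ is the union of the nonempty intervals
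$$[a_j\phi+w(y),\ a_j(\phi+2\pi)-w(y)],\qquad\phi\in\operatorname{Arg}y.$$
As $y$ moves with unit speed in $\overline\Omega_j$, their endpoints move with speed at most $L_j=\delta_j+1/(1-\delta_j)$. We claim that
$$d(x,S(y'))\le L_j|y-y'|\quad\text{for }y'\in\Omega_j,\ y\in\mathbb C,\ x\in S(y).$$
This is clear if the segment $[y,y']$ lies in $\overline\Omega_j$. Otherwise replace $y$ by the point of the segment on $\partial\Omega_j$ nearest to $y'$, at which $S$ equals $\mathbb R$. For $y'$ outside the annuli the distance is zero. Since $L_j\to1$, we conclude that $\bar\kappa\le1$.

Put $g(x,0)=0$. For $v\ne0$ put $g(x,v)=a_je^{ix/a_j}$, where $j$ is the least index with $a_j\le v^2$. If $y=g(x,v)$ with $v\neq0$, then $x\in a_j\operatorname{Arg}y$ and $w(y)>0$. Hence $x\notin S(y)$. □

Finally, we show that $\Gamma(\nu)$ is the exact constant in the class of all Banach spaces.

**Theorem 6.** *Let $\kappa,\varepsilon>0$, $0<\mu<1/\kappa$ and $0\le\nu\le\mu$. There exist Banach spaces $X$ and $Y$, a mapping $G$ satisfying (A) with $\bar x=0$ and $\bar\kappa\le\kappa$, and a defect $g$ satisfying (3) and (18) with $V=X$ and $\omega_k=0$, such that*
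$$g(x,v)\in G(x)\quad\Longrightarrow\quad\|x\|\ge\Gamma(\nu)\,\varepsilon\|v\|.$$

Thus, if $\Gamma(\nu)\varepsilon\ge1$, no sequence starting from $x_0\ne\bar x$ converges to $\bar x$. Taking $\nu=0$ and $1/\Gamma(0)\le\varepsilon<1/\kappa$, we see that Theorem 4, and hence Theorem 2, fails without the extension property.

The construction uses a metric tree, a device known from the theory of Lipschitz quotients [16]. We need two facts: a complete $\mathbb R$-tree is hyperconvex [18], and a hyperconvex space is a $1$-Lipschitz retract of every metric space containing it [4].

**Proof.** After rescaling the norm of $Y$, we may assume that $\kappa=1$.

*Step 1: a scalar inequality.* Put $R(t)=1+\nu t$ and $c=\mu-\nu$. Let $s$ solve
$$R(t)s'(t)=1-\mu s(t),\qquad s(0)=0,$$
on $[0,\infty)$. Then $0<s'\le1/R$, and separation of variables shows that $s(t)=1$ exactly when $t=\Gamma(\nu)$. The function $\phi=(1-s)R$ therefore satisfies $\phi(0)=1$ and is positive on $[0,\Gamma(\nu))$. Moreover,
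$$\phi'=\mu-1-c\phi/R,\qquad\phi''=cs'\le c/R .$$
Since $R$ is nondecreasing, Taylor's formula gives, for $t,h\ge0$,
$$\phi(t+h)\le\phi(t)+h\phi'(t)+\frac{ch^2}{R(t)}=\Big(1-\frac{ch}{R(t)}\Big)(\phi(t)-h)+\mu h.\tag{19}$$

*Step 2: the spaces.* Let $Y_0$ be the $L^1$ space of a disjoint union of uncountably many copies of $[0,1]$. Each element of $Y_0$ vanishes on all but countably many copies. Fix $z_0\in Y_0$ with $z_0\ge0$ and $\|z_0\|=1$.

Let $\mathcal T$ be the set of all $\mu$-Lipschitz paths $p:[0,|p|]\to Y_0$, where $0\le|p|<\infty$, such that
$$p(0)=z_0,\qquad p(t)\ge0,\qquad\|p(t)\|=R(t)\quad\text{for all }t\in[0,|p|].$$
Give $\mathcal T$ the metric $|p|+|q|-2m(p,q)$, where $[0,m(p,q)]$ is the largest initial interval on which $p$ and $q$ agree. This makes $\mathcal T$ an $\mathbb R$-tree. It is complete: along a Cauchy sequence the lengths tend to some $t$, the paths eventually agree on each $[0,t']$ with $t'<t$, and the resulting path extends to $[0,t]$ by Lipschitz continuity.

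Embed $\mathcal T$ isometrically in $X_0=\ell^\infty(\mathcal T)$, sending the path of length zero to the origin, so that $\|p\|=|p|$. Let $P:X_0\to\mathcal T$ be a $1$-Lipschitz retraction. The endpoint map $z(p)=p(|p|)$ is $\mu$-Lipschitz. Hence $g^0=z\circ P$ is $\mu$-Lipschitz and satisfies $\|g^0(x)\|\le1+\nu\|x\|$. Define
$$G_0(p)=\{y\in Y_0:\ \|y-z(p)\|\ge\phi(|p|)\}\quad\text{for }p\in\mathcal T,$$
and $G_0(x)=\emptyset$ for $x\notin\mathcal T$. The graph of $G_0$ is closed and contains $(0,0)$, and
$$g^0(x)\in G_0(x)\quad\Longrightarrow\quad\|x\|\ge\Gamma(\nu).\tag{20}$$

*Step 3: regularity.* Let $y\in G_0(p)$ and $y'\in Y_0$, and put $h=\|y'-y\|$. We find $p'\in G_0^{-1}(y')$ with $\|p'-p\|\le h$. By subdividing the segment $[y,y']$, we may assume that $h\le1$. Write $t=|p|$, $z=z(p)$, $R=R(t)$ and $\beta=ch/(2R)\in[0,1/2]$.

The range of a finite nonatomic $\mathbb R^2$-valued measure is convex, by Lyapunov's theorem. Hence there is a set $E$, contained in countably many copies of $[0,1]$, with
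$$\int_Ez=\beta R,\qquad\int_E|z-y'|=\beta\|z-y'\|.$$
Choose $\zeta\ge0$ with $\|\zeta\|=(\mu+\nu)h/2$, supported on a copy of $[0,1]$ on which $z$ and $y'$ vanish. Put $z'=z-z\chi_E+\zeta$. Then
$$z'\ge0,\qquad\|z'-z\|=\mu h,\qquad\|z'\|=R+\nu h.$$
The norm is affine on the positive cone. Therefore, extending $p$ along the segment $[z,z']$ during the time interval $[t,t+h]$ gives a path $p'\in\mathcal T$ with $\|p'-p\|=h$. Using $|y'|\ge z-|z-y'|$ on $E$, we get
$$\begin{aligned}\|z'-y'\|&=(1-\beta)\|z-y'\|+\int_E|y'|+\|\zeta\|\\&\ge(1-2\beta)\|z-y'\|+\beta R+\|\zeta\|\\&\ge(1-ch/R)(\phi(t)-h)+\mu h.\end{aligned}$$
By (19) the last expression is at least $\phi(t+h)$, so $y'\in G_0(p')$.

*Step 4: all scales.* Let $X$ and $Y$ be the $\ell^1$-sums of copies of $X_0$ and $Y_0$ indexed by $\alpha\in(0,\infty)$. Define $G$ by
$$y\in G(x)\iff y_\alpha/\alpha\in G_0(x_\alpha/\alpha)\ \text{ for all }\alpha.$$
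Its graph is closed and contains $(0,0)$. Step 3, applied in each coordinate, gives $d(x,G^{-1}(y))\le d(y,G(x))$ for all $x$ and $y$.

Put $g(x,0)=0$. For $v\ne0$ let $\alpha=\varepsilon\|v\|$, and let $g(x,v)$ have the single nonzero coordinate $\alpha g^0(x_\alpha/\alpha)$, at the index $\alpha$. Then (3) and (18) hold with $\omega_k=0$. If $g(x,v)\in G(x)$, then (20) gives $\|x\|\ge\|x_\alpha\|\ge\Gamma(\nu)\varepsilon\|v\|$. □

## 5 Two applications and some open questions

As in Theorem 1, the iterates in Section 3 are selected with reference to $\bar x$. If the defect is small relative to the step, they can instead be selected by step length, as in Fischer's framework for nonisolated solutions [14]. Theorem 2 makes the tolerance and the rate independent of $\mu$. Write
$$\Sigma_k(v)=\{x\in V:\ g_k(x,v)\in G(x)\}.$$

**Theorem 7.** *Assume (A) and let $(X,Y)$ have the extension property. Let $\kappa>\bar\kappa$, $0<\mu<1/\kappa$, $\gamma>1$ and $\varepsilon\geq 0$, with $(1+\gamma)\kappa\varepsilon<1$. Suppose that, for all $k$, (3) holds and $\|g_k(x,v)\|\le\varepsilon\|x-v\|$ for $x,v$ in the neighborhood $V$ of $\bar x$. Then, for $x_0$ sufficiently close to $\bar x$, the rule*
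$$x_{k+1}\in\Sigma_k(x_k),\qquad\|x_{k+1}-x_k\|\le\gamma\,d(x_k,\Sigma_k(x_k))$$
*can be followed at every step. Every sequence obtained in this way converges R-linearly to a solution of (1), with ratio at most $q=\gamma\kappa\varepsilon/(1-\kappa\varepsilon)<1$.*

**Proof.** Put $Z=G^{-1}(0)$ and $d_k=d(x_k,Z)$. Let $x_k$ be close to $\bar x$, and take $\tilde x\in Z$ with $\|\tilde x-x_k\|$ close to $d_k$. Theorem 2, applied to $(\tilde x,0,g_k(\cdot,x_k))$, gives $x\in\Sigma_k(x_k)$ with $\|x-\tilde x\|\le\kappa\varepsilon\|x-x_k\|$. It follows that
$$d(x_k,\Sigma_k(x_k))\le\frac{d_k}{1-\kappa\varepsilon}.$$
If the left side is positive, an admissible $x_{k+1}$ exists because $\gamma>1$. If it is zero, then $x_k\in\Sigma_k(x_k)$ by local closedness. For any admissible $x_{k+1}$, metric regularity gives
$$d_{k+1}\le\kappa\|g_k(x_{k+1},x_k)\|\le\kappa\varepsilon\|x_{k+1}-x_k\|\le qd_k.$$
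Hence $\|x_{k+1}-x_k\|\le\gamma q^k\|x_0-\bar x\|/(1-\kappa\varepsilon)$. For $x_0$ close enough to $\bar x$, summation keeps all iterates in the region where the argument applies. The sequence converges at the stated rate, and its limit belongs to $Z$. □

Our second application uses the a posteriori estimate directly. In Hilbert spaces, Broyden's method for (1) is
$$f(x_k)+B_ks_k+F(x_{k+1})\ni0,\qquad B_{k+1}=B_k+\frac{\langle s_k,\cdot\rangle}{\|s_k\|^2}\big(f(x_{k+1})-f(x_k)-B_ks_k\big),\tag{21}$$
where $s_k=x_{k+1}-x_k$, and $B_{k+1}=B_k$ if $s_k=0$.

In [3], a linearly convergent sequence is obtained under metric regularity when $\|B_0-Df(\bar x)\|\,\bar\kappa<1/2$, and superlinear convergence is derived with the help of strong subregularity. For compact $B_0-Df(\bar x)$ we obtain superlinear convergence with twice that radius and without strong subregularity. The treatment of the updates is classical; compare [17].

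**Theorem 8.** *Let $X$ and $Y$ be Hilbert spaces and assume (A). Let $f$ be differentiable near $\bar x$, with $\|Df(x)-Df(\bar x)\|\le L\|x-\bar x\|$ there. Suppose that $E_0=B_0-Df(\bar x)$ is compact and $\|E_0\|\,\bar\kappa<1$. Then from every $x_0$ sufficiently close to $\bar x$ the method (21) generates a sequence with*
$$\|x_{k+1}-\bar x\|\le\rho_k\|x_k-\bar x\|,\qquad\rho_k\to0.$$

The radius is optimal: for $f(x)=x$, $F=0$ and $B_0=0$ on $\mathbb R$, no step exists from $x_0\ne0$.

**Proof.** Write $t_k=\|x_k-\bar x\|$ and $E_k=B_k-Df(\bar x)$. Let $u_k=s_k/\|s_k\|$, with $u_k=0$ if $s_k=0$, and let $P_k=I-\langle u_k,\cdot\rangle u_k$. The defect is $g_k(x,v)=f(x)-f(v)-B_k(x-v)$. For iterates near $\bar x$, the update gives
$$E_{k+1}=E_kP_k+\Delta_k,\qquad g_k(x_{k+1},x_k)=(\Delta_k-E_k)s_k,$$
where $\Delta_k$ has rank at most one and $\|\Delta_k\|\le L(t_k+t_{k+1})/2$. Consequently,
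$$\|E_k-E_mP_m\cdots P_{k-1}\|\le\sum_{j=m}^{k-1}\|\Delta_j\|\quad\text{for }k\ge m.\tag{22}$$

For an operator $K$ of finite rank, the Hilbert–Schmidt norm satisfies $\|KP_k\|_{HS}^2=\|K\|_{HS}^2-\|Ku_k\|^2$. Telescoping gives
$$\sum_{k\ge m}\|KP_m\cdots P_{k-1}u_k\|^2\le\|K\|^2_{HS}.$$
By finite-rank approximation, for every compact $K$ and every $\tau>0$ there is a number $n(K,\tau)$, independent of the vectors $u_k$, such that
$$\|KP_m\cdots P_{k-1}u_k\|>\tau\ \text{ for at most }n(K,\tau)\text{ indices }k\ge m.\tag{23}$$

Choose $\kappa>\bar\kappa$ and $\tau>0$ so that $\mu=\|E_0\|+2\tau<1/\kappa$ and $9\kappa\tau\le1$. Let $V=\mathbb B_a(\bar x)$ be a ball on which the assumption on $Df$ holds, with $La\le\tau$, and take $\delta$ from Theorem 2. Put $n=n(E_0,\tau)$ and $M=(2/(1-\kappa\mu))^n$. Let $t_0$ be so small that
$$Mt_0\le\min\{a,\delta/\mu\},\qquad2LMt_0\le\tau.$$

We construct iterates satisfying $t_j\le M2^{-j}t_0$. Suppose that this has been done for $j\le k$. Then $\sum_{j<k}\|\Delta_j\|\le\tau$, so $\|E_k\|\le\|E_0\|+\tau$ by (22). The function $g_k(\cdot,x_k)$ is therefore $\mu$-Lipschitz on $V$. It vanishes at $x_k$, so its norm at $\bar x$ is at most $\mu t_k\le\delta$. Theorem 2 gives $x_{k+1}\in V$ with
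$$t_{k+1}\le\beta_k\|s_k\|\le\beta_k(t_k+t_{k+1}),\qquad\beta_k=\kappa(\|E_ku_k\|+\|\Delta_k\|).$$
Since $\|\Delta_k\|\le La\le\tau$, we have $\beta_k\le\kappa\mu<1$. Hence $t_{k+1}\le\rho_kt_k$ with $\rho_k=\beta_k/(1-\beta_k)\le1/(1-\kappa\mu)$.

By (22) and (23), $\beta_j\le3\kappa\tau\le1/3$, and thus $\rho_j\le1/2$, for all but at most $n$ indices $j\le k$. It follows that $t_{k+1}\le M2^{-k-1}t_0$, which completes the induction.

Each $E_m$ is compact. Applying (22) and (23) with $K=E_m$ and arbitrarily small $\tau$, we obtain
$$\limsup_{k\to\infty}\|E_ku_k\|\le\sum_{j\ge m}\|\Delta_j\|\quad\text{for every }m.$$
The right side tends to zero as $m\to\infty$. Thus $\beta_k\to0$ and $\rho_k\to0$. □

We close with two questions. We do not know whether the validity of Theorem 2 for all $G$ and $g$ on a given pair $(X,Y)$ forces that pair to have the extension property. Also, the spaces in Theorem 6 are nonseparable. The best constant in Theorem 3(b) for a prescribed pair without the extension property, such as $\mathbb R^n$ with the maximum norm and $\mathbb R^m$ with the Euclidean norm ($n,m\ge2$), remains to be determined.
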